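# A sliding relaxed CQ algorithm with optimal operator complexity under a Hölderian error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistent split feasibility problem $c(x)\le 0$, $q(Ax)\le 0$ in Hilbert spaces, where $c$ and $q$ are convex and bounded on bounded sets. Under a bounded Hölderian error bound with exponent $\tau<1$, Zhang, Wang, Li and Yang proved that the relaxed CQ algorithm has error $O(n^{-\tau/(2(1-\tau))})$ after $n$ applications of $A$ and $A^*$. We propose a parameter-free variant that takes several subgradient projection steps between two such applications. Under the same assumptions, its error after $n$ applications is $O(n^{-\tau/(1-\tau)})$, while the number of subgradients needed for a given accuracy keeps its order. If, in addition, $q$ has a $\mu$-Hölder gradient on bounded sets, then $\tau$ in this error estimate is replaced by $\theta=\tau(1+\mu)$, even for nonsmooth $c$, and the convergence is linear in $n$ when $\theta\ge1$. For $\theta<1$ we prove that no deterministic method has a better exponent on this class of problems, even if it knows $c$ and $q$ completely.

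## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ be convex functions that are bounded on bounded sets. The split feasibility problem (SFP) of Censor and Elfving [5], with sets described by $c$ and $q$, asks for a point $x$ with

$$x\in C:=\{c\le0\}\quad\text{and}\quad Ax\in Q:=\{q\le 0\}.\tag{1.1}$$

Its solution set $S$ is assumed to be nonempty. We measure infeasibility by

$$f(x):=\max\{c(x),\,q(Ax),\,0\}.$$

Byrne's CQ algorithm [3] solves (1.1) by projecting onto $C$ and $Q$. Yang [19] replaced these sets by the half-spaces

$$C(x):=\{u: c(x)+\langle\xi,u-x\rangle\le0\},\qquad Q(y):=\{u:q(y)+\langle\zeta,u-y\rangle\le0\},$$

where $\xi\in\partial c(x)$ and $\zeta\in\partial q(y)$ are chosen arbitrarily. They contain $C$ and $Q$, respectively. The resulting relaxed CQ algorithm is

$$x_{n+1}=P_{C(x_n)}\big(x_n-\beta_nA^*(\mathbb I-P_{Q(Ax_n)})Ax_n\big).\tag{1.2}$$

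Linear convergence of CQ-type methods under linear regularity conditions was proved in [4, 16]. Zhang, Wang, Li and Yang [20, Theorem 3.3] analysed (1.2), with the usual stepsizes, under the error bound $\mathrm d_S\le\gamma f^\tau$ on bounded sets. They obtained linear convergence to a solution $x^*$ for $\tau=1$, and

$$\|x_n-x^*\|=O\big(n^{-\frac{\tau}{2(1-\tau)}}\big)\quad\text{for }\tau\in(0,1).\tag{1.3}$$

A step of (1.2) uses one subgradient of each function and one application of each of $A$ and $A^*$. As a rate per subgradient, (1.3) is optimal among subgradient-span methods, by a lower bound of A. L. Wang [15]. But the projections in (1.2) are explicit, so in problems such as compressed sensing nearly all the work goes into $A$ and $A^*$. We show that (1.3) is not optimal for this cost, and we determine the optimal rate.

Our method works in $E:=H_1\times H_2$, whose points are written $w=(w',w'')$. Put

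$$\hat x:=(x,Ax),\qquad Bw:=Aw'-w'',\qquad F(w):=\max\{c(w'),q(w'')\},$$

$$\Omega(w):=C(w')\times Q(w''),\qquad D(w,u):=\{z\in E:\langle w-u,z-u\rangle\le0\}.$$

The inner loop below does not apply $A$ or $A^*$.

**Procedure** $\mathrm{Inner}(w,\bar v,G,k,\sigma)$. The input consists of $w,\bar v\in E$, a closed convex set $G\subseteq E$, an integer $k\ge1$ and $\sigma>0$. Set $T(y):=(1-\frac1k)\bar v+\frac1ky$ and $u_0=y_0:=w$. For $j=1,2,\dots$, with $\alpha_j:=\frac2{j+1}$, compute

$$\begin{aligned}
p_j&:=T\big((1-\alpha_j)y_{j-1}+\alpha_ju_{j-1}\big),\\
u_j&:=P_{G\cap\Omega(p_j)\cap D(w,u_{j-1})}(w),\\
y_j&:=(1-\alpha_j)y_{j-1}+\alpha_ju_j .
\end{aligned}$$

Return $(u_j,y_j)$ at the first $j\ge1$ with $F(T(y_j))\le\sigma$.

**Algorithm 1.** Let $a_0:=x_0\in H_1$. For $s=0,1,\dots$, stop if $f(a_s)=0$, and otherwise perform the following *stage*. Put $a:=a_s$ and $\phi:=f(a)$, choose $\eta\in\partial q(Aa)$, and set $w_0=v_0=\bar v_0:=\hat a$ and $e_0:=0$. For $k=1,2,\dots$:

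1. Set $g_k:=(k-1)e_{k-1}+Bv_{k-1}$ and $G_k:=\{w:\langle\eta,Bw\rangle\le0,\ \langle g_k,Bw\rangle\le0\}$.
2. Compute $(w_k,v_k):=\mathrm{Inner}(w_{k-1},\bar v_{k-1},G_k,k,\phi/4)$.
3. Set $\bar v_k:=(1-\frac1k)\bar v_{k-1}+\frac1kv_k$, $\ e_k:=B\bar v_k$ and $a^+:=\frac12(a+\bar v_k')$.
4. If $f(a^+)\le\frac34\phi$ and $\|e_k\|^2\le\phi$, set $a_{s+1}:=a^+$ and end the stage.

We call one pass through steps 1–4 an *iteration*, and one value of $j$ in the procedure an *inner step*. The iterate $x_n$ is the latest point $a_s$ available after $n$ iterations, counted over all stages. If the algorithm stops, the sequence is continued as a constant.

Like (1.2), an iteration applies each of $A$ and $A^*$ once. Indeed, $A^*$ is applied to $\eta$ if $k=1$, when $g_1=0$, and to $g_k$ otherwise. The operator $A$ is applied to $v_k'$, and all other images follow by linearity once $Ax_0$ is known. An inner step needs two values and one subgradient of each of $c$ and $q$. It also needs a projection onto an intersection of at most five half-spaces, which reduces to a quadratic program in five variables. No constant of the problem has to be known.

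Assume the above error bound. We prove the following results.

- With no further assumption and $\tau<1$, Algorithm 1 doubles the exponent in (1.3). It reaches accuracy $\varepsilon$ within $O(\varepsilon^{-2(1-\tau)/\tau})$ inner steps, which is the number of full steps that (1.3) gives for (1.2).
- If $q$ has a $\mu$-Hölder gradient on bounded sets and $\theta:=\tau(1+\mu)$, then the error is $O(n^{-\theta/(1-\theta)})$ for $\theta<1$ and decreases linearly for $\theta\ge1$. The function $c$ may be nonsmooth.
- These exponents are optimal for deterministic methods that access $A$ through products with $A$ and $A^*$.

The best general-purpose bound we know for (1.1) is that of the restarted accelerated Polyak minorant method of Deng, Lan and Lin [7]. The table lists the exponent $r$ in the error estimate $O(n^{-r})$ after $n$ applications of $A$ and $A^*$, in the sublinear cases.

| Data | [20] | [7] | Algorithm 1 |
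|---|---|---|---|
| $c$, $q$ nonsmooth | $\frac{\tau}{2(1-\tau)}$ | $\frac{\tau}{2(1-\tau)}$ | $\frac{\tau}{1-\tau}$ |
| $c$ nonsmooth, $\nabla q$ $\mu$-Hölder | $\frac{\tau}{2(1-\tau)}$ | $\frac{\tau}{2(1-\tau)}$ | $\frac{\theta}{1-\theta}$ |
| $\nabla c$, $\nabla q$ $\mu$-Hölder | $\frac{\tau}{2(1-\tau)}$ | $\frac{\tau(1+3\mu)}{2(1-\theta)}$ | $\frac{\theta}{1-\theta}$ |

Several ingredients are borrowed. Skipping an expensive oracle by means of an inner loop is Lan's sliding technique [9, 10, 11]. The inner loop is an accelerated prox-level iteration [8] with a known level, as in [7], and $D(w,u)$ is Haugazeau's half-space (see [1]). The vector $g_k$ is an extrapolated multiplier of the kind used in primal-dual methods [6]. Restarting under a growth condition goes back to [13].

The device that we believe to be new is the pairing of the constraint $\langle\eta,Bw\rangle\le0$ with the midpoint $a^+$. It transfers the mismatch $e_k$ to the point $Aa$, where its first-order effect on $q$ is nonpositive. This produces the factor $1+\mu$ without smoothing $q$ or knowing $\mu$.

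Section 2 contains the estimates for the inner loop and for one stage. Section 3 proves the convergence rate and its optimality. Section 4 treats compressed sensing.

## 2 Preliminaries

We write $\mathbb B(x,r)$ for a closed ball, $P_K$ for the projection onto a nonempty closed convex set $K$, and $\mathrm d_K$ for the distance to $K$. In the next proposition, (i) is the usual characterization of projections [2, Theorem 3.14], and (ii) follows by expanding $\|z-w\|^2$.

**Proposition 2.1.** *Let $K\subseteq E$ be nonempty, closed and convex.*

(i) *If $u=P_K(w)$, then $K\subseteq D(w,u)$.*

(ii) *If $z\in D(w,u)$, then $\|z-u\|^2+\|u-w\|^2\le\|z-w\|^2$.*

**Definition 2.2.** Let $\mu\in[0,1]$. A continuous convex function $h$ is *$\mu$-smooth* if for each bounded set $U$ there is $L>0$ such that

$$h(y)\le h(x)+\langle\xi,y-x\rangle+L\|y-x\|^{1+\mu}\quad\text{for all }x,y\in U,\ \xi\in\partial h(x).\tag{2.1}$$

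This holds if $\nabla h$ is $\mu$-Hölder on bounded sets, and $\mu$-smoothness implies $\nu$-smoothness for $\nu\le\mu$. A convex function that is bounded on bounded sets is Lipschitz on them and has bounded subgradients there [2, Proposition 16.17], so it is $0$-smooth.

From now on, $0\le\nu\le\mu\le1$ are numbers such that

$$c\text{ is }\nu\text{-smooth}\quad\text{and}\quad q\text{ is }\mu\text{-smooth}.\tag{2.2}$$

The choice $\nu=\mu=0$ is always allowed, and it is the setting of [20].

Let $\phi_0:=f(x_0)$, which we may assume to be positive, and fix $z_0\in S$. Put

$$Z:=\{\hat z:z\in S\},\qquad \Lambda:=\sqrt{1+\|A\|^2},\qquad \varrho:=\|\hat x_0-\hat z_0\|+4\sqrt{\phi_0},\qquad W:=\mathbb B(\hat z_0,\varrho).$$

Then $\|B\|\le\Lambda$ and $\|\hat x\|\le\Lambda\|x\|$. Moreover, $Z\subseteq\ker B$, and $Z\subseteq\Omega(p)$ for every $p\in E$.

Fix $L>0$ such that (2.1) holds for $c$ on $\mathbb B(z_0,\varrho)$ with exponent $\nu$, and for $q$ on $\mathbb B(Az_0,\varrho+\sqrt{\phi_0})$ with each of the exponents $\nu$ and $\mu$.

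**Lemma 2.3.** *Let $w,\bar v\in W$ and $Z\subseteq G$. If $k>1$, assume also that $F(\bar v)\le\sigma$. Then $\mathrm{Inner}(w,\bar v,G,k,\sigma)$ is well defined and returns a pair $(w^+,v)$ after a finite number $J$ of steps. With $\delta:=\|w^+-w\|$, the following hold.*

(i) *$\|w^+-z\|^2\le\|w-z\|^2-\delta^2$ and $\|v-z\|\le\|w-z\|$ for all $z\in Z$.*

(ii) *$v\in G$, $\ \|v-w\|\le\delta$ and $F(T(v))\le\sigma$.*

(iii) $J\le1+\big(4Lk^{-\nu}\delta^{1+\nu}/\sigma\big)^{\frac2{1+3\nu}}$.

*Proof.* We have $D(w,u_0)=E$. If $Z\subseteq D(w,u_{j-1})$, then the set defining $u_j$ contains $Z$. Hence $u_j$ exists, and $Z\subseteq D(w,u_j)$ by Proposition 2.1(i).

Let $t_j:=\|u_j-u_{j-1}\|$. Applying Proposition 2.1(ii) to $z\in D(w,u_j)$ and to $u_i\in D(w,u_{i-1})$ gives

$$\|u_j-z\|^2+\|u_j-w\|^2\le\|w-z\|^2\ \ (z\in Z),\qquad \|u_{i-1}-w\|^2+t_i^2\le\|u_i-w\|^2.\tag{2.3}$$

Thus $\|u_j-w\|$ is nondecreasing and bounded, and $\sum_{i\le j}t_i^2\le\|u_j-w\|^2$. Since $\alpha_1=1$, the point $y_j$ is a convex combination of $u_1,\dots,u_j$. Assertions (i) and (ii) therefore hold once the procedure stops. Taking $z=\hat z_0$ in (2.3) also shows that $u_j$, $y_j$, $p_j$ and $T(y_j)$ lie in $W$.

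Let $h$ be either of the functions $u\mapsto c(u')$ and $u\mapsto q(u'')$, and let $\ell$ be its linearization at $p_j$ used in $\Omega(p_j)$. Then $\ell\le h\le F$ and $\ell(u_j)\le0$, so

$$\ell(T(u_j))=(1-\tfrac1k)\ell(\bar v)+\tfrac1k\ell(u_j)\le(1-\tfrac1k)\sigma.$$

Since $T$ is affine,

$$T(y_j)=(1-\alpha_j)T(y_{j-1})+\alpha_jT(u_j),\qquad \|T(y_j)-p_j\|=\alpha_jt_j/k.$$

By (2.1),

$$h(T(y_j))\le(1-\alpha_j)F(T(y_{j-1}))+\alpha_j(1-\tfrac1k)\sigma+L(\alpha_jt_j/k)^{1+\nu}.$$

This holds for both choices of $h$. Hence $\Delta_j:=F(T(y_j))-(1-\frac1k)\sigma$ satisfies

$$\Delta_j\le(1-\alpha_j)\Delta_{j-1}+L(\alpha_jt_j/k)^{1+\nu}.$$

Multiply by $j(j+1)$, and note that $j(j+1)(1-\alpha_j)=(j-1)j$ and $j(j+1)\alpha_j^{1+\nu}\le4j^{1-\nu}$. Summation and Hölder's inequality give

$$j(j+1)\Delta_j\le\frac{4Lj^{1-\nu}}{k^{1+\nu}}\sum_{i\le j}t_i^{1+\nu}\le\frac{4Lj^{3(1-\nu)/2}}{k^{1+\nu}}\|u_j-w\|^{1+\nu}.$$

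If the procedure does not stop at step $j$, then $\Delta_j>\sigma/k$, and so

$$j^{(1+3\nu)/2}<4Lk^{-\nu}\|u_j-w\|^{1+\nu}/\sigma.$$

The right side is bounded in $j$, so the procedure stops. If $J>1$, take $j=J-1$ and use $\|u_{J-1}-w\|\le\delta$ to obtain (iii). For $J=1$, (iii) is trivial. □

To state the estimates for a stage, put

$$\lambda:=\min\Big\{(4L)^{-\frac1{1+\mu}},\ \phi_0^{\frac12-\frac1{1+\mu}}\Big\},\qquad\omega:=\frac{2\nu}{1+3\nu}.$$

**Lemma 2.4.** *Suppose that a stage starts at $a$, with $\hat a\in W$ and $0<\phi=f(a)\le\phi_0$. Let $R:=\Lambda\,\mathrm d_S(a)$. Then the stage ends. Its number $K$ of iterations, its total number $N$ of inner steps and its final point $a^+$ satisfy:*

(i) $K\le1+3\Lambda\lambda^{-1}R\,\phi^{-\frac1{1+\mu}}$;

(ii) $N\le K+\big(16LR^{1+\nu}/\phi\big)^{\frac2{1+3\nu}}(1+\ln K)^\omega$;

(iii) $\|a^+-a\|\le R$ *and* $\|\widehat{a^+}-\hat z_0\|\le\|\hat a-\hat z_0\|+\frac12\sqrt\phi$.

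*Proof.* We have $Z\subseteq\ker B\subseteq G_k$, so by induction Lemma 2.3 applies at each iteration. Put $\delta_k:=\|w_k-w_{k-1}\|$ and $\delta_0:=0$. Note that $\mathrm d_Z(\hat a)\le R$ and $\bar v_k=\frac1k\sum_{i=1}^kv_i$. Lemma 2.3(i)–(ii) gives, for $k\ge1$,

$$\sum_{i\le k}\delta_i^2\le R^2,\qquad\|\bar v_k-z\|\le\|\hat a-z\|\quad(z\in Z),\tag{2.4}$$

$$F(\bar v_k)\le\phi/4,\qquad\langle\eta,e_k\rangle\le0.\tag{2.5}$$

We first estimate $e_k$. Let $b_k:=Bv_k$ and $r_k:=ke_k$. Then $b_0=r_0=0$, $r_k=r_{k-1}+b_k$ and $g_k=r_{k-1}+b_{k-1}$. Since $v_k\in G_k$, we have $\langle r_{k-1},b_k\rangle\le-\langle b_{k-1},b_k\rangle$. Therefore

$$\|r_k\|^2\le\|r_{k-1}\|^2-2\langle b_{k-1},b_k\rangle+\|b_k\|^2\le\|r_{k-1}\|^2+\Lambda^2\|v_k-v_{k-1}\|^2.$$

By Lemma 2.3(ii) and $v_0=w_0$,

$$\|v_k-v_{k-1}\|\le\|v_k-w_{k-1}\|+\|w_{k-1}-v_{k-1}\|\le\delta_k+2\delta_{k-1}.$$

Summing, and using (2.4) with Minkowski's inequality, we get $\|r_k\|\le3\Lambda R$. That is,

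$$\|e_k\|\le3\Lambda R/k.\tag{2.6}$$

Next suppose that $\|e_k\|\le\lambda\phi^{1/(1+\mu)}$. We show that the test in step 4 is passed. By the choice of $\lambda$ and because $\phi\le\phi_0$,

$$\|e_k\|^2\le\phi\quad\text{and}\quad L\|e_k\|^{1+\mu}\le\phi/4.$$

Convexity and (2.5) give $c(a^+)\le\frac12\phi+\frac18\phi$. For $q$, we use the identity

$$Aa^+=\tfrac12(Aa+e_k)+\tfrac12\bar v_k''.$$

Both $Aa$ and $Aa+e_k$ lie in $\mathbb B(Az_0,\varrho+\sqrt{\phi_0})$. By convexity, (2.1) at the point $Aa$, and (2.5),

$$q(Aa^+)\le\tfrac12\big(q(Aa)+\langle\eta,e_k\rangle+L\|e_k\|^{1+\mu}\big)+\tfrac12q(\bar v_k'')\le\tfrac12\phi+\tfrac18\phi+\tfrac18\phi.$$

Thus $f(a^+)\le\frac34\phi$, and the test is passed. Together with (2.6), this proves (i).

Summing Lemma 2.3(iii) over the stage gives

$$N\le K+(16L/\phi)^{\frac2{1+3\nu}}\sum_{k=1}^Kk^{-\omega}\delta_k^{2(1-\omega)}.$$

By Hölder's inequality and (2.4), the last sum is at most $(1+\ln K)^\omega R^{2(1-\omega)}$. Since $2(1-\omega)=\frac{2(1+\nu)}{1+3\nu}$, this is (ii).

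Finally, (2.4) with $z=\widehat{P_Sa}$ yields $\|a^+-a\|\le\frac12\|\bar v_K-\hat a\|\le R$. The second part of (iii) follows from

$$\widehat{a^+}=\tfrac12\big(\hat a+\bar v_K+(0,e_K)\big),$$

from (2.4) with $z=\hat z_0$, and from the test $\|e_K\|^2\le\phi$. □

## 3 Convergence rate of the sliding relaxed CQ algorithm

We use the error bound of [20, Definition 3.1] without change.

**Definition 3.1.** Let $\tau\in(0,1]$. Problem (1.1) has the *bounded error bound property with exponent $\tau$* if each bounded set $U\subseteq H_1$ that meets $S$ admits a constant $\gamma>0$ with

$$\mathrm d_S(x)\le\gamma f(x)^\tau\quad\text{for all }x\in U.$$

**Theorem 3.2.** *Suppose that (1.1) has the bounded error bound property with exponent $\tau$, and let $0\le\nu\le\mu\le1$ satisfy (2.2). Put $\theta:=\tau(1+\mu)$ and $\vartheta:=\tau(1+\nu)$. Then Algorithm 1 is well defined, and $\{x_n\}$ converges strongly to some $x^*\in S$. Moreover, there are $M>0$ and $\rho\in(0,1)$ with the following properties.*

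(i) *For each $n\ge1$, the point $x_n$ is computed with at most $n+1$ applications of $A$ and $n$ applications of $A^*$, and*

$$\|x_n-x^*\|\le\begin{cases}M\rho^{\,n},&\theta\ge1,\\[2pt] M\,n^{-\frac\theta{1-\theta}},&\theta<1.\end{cases}\tag{3.1}$$

(ii) *For each $\varepsilon\in(0,\frac12)$ there is $n_\varepsilon$ such that $\|x_n-x^*\|\le\varepsilon$ for all $n\ge n_\varepsilon$, and the total number of inner steps in the first $n_\varepsilon$ iterations is at most*

$$\begin{cases}M\ln\frac1\varepsilon,&\vartheta\ge1,\\[2pt] M\,\varepsilon^{-\frac{2(1-\vartheta)}{\tau(1+3\nu)}}\big(\ln\frac1\varepsilon\big)^{\frac{2\nu}{1+3\nu}},&\vartheta<1.\end{cases}\tag{3.2}$$

*In particular, for $\tau<1$ and with no smoothness assumption ($\nu=\mu=0$), the error is $O(n^{-\tau/(1-\tau)})$, and accuracy $\varepsilon$ costs $O(\varepsilon^{-2(1-\tau)/\tau})$ inner steps.*

*Proof.* Write $\phi_s:=f(a_s)$. Let $K_s$ and $N_s$ be the numbers of iterations and inner steps in stage $s$. Below, $M$ denotes constants independent of $s$, $n$ and $\varepsilon$.

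If stages $0,\dots,s-1$ satisfy the hypotheses of Lemma 2.4, then $\phi_t\le(3/4)^t\phi_0$ for $t\le s$. By Lemma 2.4(iii),

$$\|\hat a_s-\hat z_0\|\le\|\hat x_0-\hat z_0\|+\tfrac12\sqrt{\phi_0}\sum_{t\ge0}(3/4)^{t/2}\le\varrho.$$

By induction, Lemma 2.4 applies to every stage, so the algorithm is well defined. If it stops, it does so at a solution and the conclusions are immediate. Assume therefore that all $\phi_s$ are positive.

All $a_s$ lie in $\mathbb B(z_0,\varrho)$, so there is $\gamma>0$ with $\mathrm d_S(a_s)\le\gamma\phi_s^\tau$ for all $s$. Lemma 2.4(iii) gives $\|a_{s+1}-a_s\|\le\Lambda\gamma\phi_s^\tau$. Since $\phi_{s+1}\le\frac34\phi_s$, the sequence $\{a_s\}$ is Cauchy. Its limit $x^*$ lies in $S$ because $f$ is continuous, and

$$\|a_s-x^*\|\le M_1\phi_s^\tau,\qquad M_1:=\frac{\Lambda\gamma}{1-(3/4)^\tau}.\tag{3.3}$$

The geometric decrease of $\phi_s$ also gives, for each $\chi>0$,

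$$\sum_{t\le s}\phi_t^{-\chi}\le\frac{\phi_s^{-\chi}}{1-(3/4)^\chi}.\tag{3.4}$$

(i) The applications of $A$ and $A^*$ were counted in Section 1. Put

$$\beta:=\frac1{1+\mu}-\tau=\frac{1-\theta}{1+\mu}.$$

By Lemma 2.4(i),

$$K_s\le1+3\Lambda^2\lambda^{-1}\gamma\,\phi_s^{-\beta}.\tag{3.5}$$

Given $n$, let $s$ be the number of stages completed in the first $n$ iterations. Then $x_n=a_s$ and $n<K_0+\dots+K_s$.

If $\theta\ge1$, then $\beta\le0$, so all $K_t$ are bounded by a constant $\bar K$. Hence $s>n/\bar K-1$, and (3.3) gives (3.1) with $\rho=(3/4)^{\tau/\bar K}$.

If $\theta<1$, then $\beta>0$ and $K_t\le M\phi_t^{-\beta}$. By (3.4), $n\le M\phi_s^{-\beta}$, that is,

$$f(x_n)=\phi_s\le Mn^{-1/\beta}.\tag{3.6}$$

Since $\tau/\beta=\theta/(1-\theta)$, (3.3) gives (3.1).

(ii) Let $\psi:=(\varepsilon/M_1)^{1/\tau}$, and let $s$ be the first index with $\phi_s\le\psi$. Put $n_\varepsilon:=\sum_{t<s}K_t$. By (3.3), $\|x_n-x^*\|\le\varepsilon$ for $n\ge n_\varepsilon$. We may assume $s\ge1$, and we have $s\le M\ln\frac1\varepsilon$. With $\chi:=\frac{2(1-\vartheta)}{1+3\nu}$, Lemma 2.4(ii) gives

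$$N_t\le K_t+M\phi_t^{-\chi}(1+\ln K_t)^\omega.$$

If $\vartheta\ge1$, then $\theta\ge1$ and $\chi\le0$. Thus $K_t$ and $N_t$ are bounded, which proves the first case of (3.2).

If $\vartheta<1$, then $\chi>0$ and

$$\beta\le\frac1{1+\nu}-\tau=\frac{1-\vartheta}{1+\nu}\le\chi.$$

So (3.5) gives $K_t\le M\phi_t^{-\chi}$. For $t<s$ we have $\phi_t>\psi$, and hence $1+\ln K_t\le M\ln\frac1\varepsilon$. By (3.4),

$$\sum_{t<s}N_t\le M\big(\ln\tfrac1\varepsilon\big)^\omega\phi_{s-1}^{-\chi}\le M\big(\ln\tfrac1\varepsilon\big)^\omega\varepsilon^{-\chi/\tau}.$$

This is the second case of (3.2). □

We now show that the exponent in (3.1) cannot be increased. Consider a deterministic method that knows $c$ and $q$ completely and may compute with them without restriction. It learns about $A$ only through queries. Each query is a vector, chosen on the basis of earlier answers, to which the method has $A$ or $A^*$ applied. Let $\tilde x_n$ be its output after $n$ queries.

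The proof uses the adaptive choice of bases from Nemirovski's lower bounds for linear equations [12]. We carry it out on all scales at once, so that one problem satisfies the error bound and is hard for every $n$.

**Theorem 3.3.** *Let $\tau\in(0,1)$ and $\mu\in[0,1]$ satisfy $\theta=\tau(1+\mu)<1$. There are a separable Hilbert space $H_1=H_2$ and $\mu$-smooth convex functions $c,q$, bounded on bounded sets, with the following property. For every deterministic method there is an operator $A$ with $\|A\|\le2$ such that (1.1) has a unique solution $x^*$, has the bounded error bound property with exponent $\tau$, and*

$$\|\tilde x_n-x^*\|\ge\tfrac1{\sqrt2}(20n)^{-\frac\theta{1-\theta}}\quad\text{for all }n\ge1.$$

*Proof.* Let $\kappa:=\theta/(1-\theta)$, and for $j\ge1$ let $d_j:=2^j$ and $R_j:=d_j^{-\kappa}$. Let $H_1=H_2$ be the Hilbert sum of the spaces $\mathbb R^{d_j}$, and write $x^{(j)}$ for the $j$-th block of $x$. Fix a unit vector $v_{j,1}$ in each block. Define

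$$C:=\{x:\|x^{(j)}\|\le R_j\text{ for all }j\},\qquad b^{(j)}:=R_jd_j^{-1/2}v_{j,1},$$

$$c:=\mathrm d_C^{1+\mu},\qquad q:=\|\cdot-b\|^{1+\mu}.$$

Both functions have the form $\mathrm d_K^{1+\mu}$ with $K$ closed and convex. For $\mu=0$, such a function is Lipschitz. For $\mu>0$, its gradient is the composition of the nonexpansive map $\mathbb I-P_K$ with the $\mu$-Hölder map $r\mapsto(1+\mu)\|r\|^{\mu-1}r$. Hence $c$ and $q$ are $\mu$-smooth.

*The operators.* In each block take orthonormal bases $(u_{j,i})_{i\le d_j}$ and $(v_{j,i})_{i\le d_j}$, the second starting with the fixed vector $v_{j,1}$. With $u_{j,0}=v_{j,d_j+1}:=0$, define

$$Au_{j,i}:=v_{j,i}-v_{j,i+1},\qquad\text{so that}\qquad A^*v_{j,i}=u_{j,i}-u_{j,i-1}.\tag{3.7}$$

Then $\|A\|\le2$. The $j$-th block of $A$ has the inverse $v_{j,i}\mapsto\sum_{l\ge i}u_{j,l}$, whose Frobenius norm is at most $d_j$. The point $x^*$ with blocks $R_jd_j^{-1/2}\sum_iu_{j,i}$ lies in $C$ and satisfies $Ax^*=b$. Since $A$ is injective, $S=\{x^*\}$.

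*The error bound.* Let $x\in C$ and $h:=x-x^*\ne0$. Then $\|h^{(j)}\|\le\min\{d_j\|(Ah)^{(j)}\|,\,2R_j\}$. For every $t>0$,

$$\|h\|^2\le t^2\|Ah\|^2+4\sum_{d_j>t}R_j^2\le t^2\|Ah\|^2+\frac{4t^{-2\kappa}}{1-4^{-\kappa}}.$$

Taking $t=\|Ah\|^{\theta-1}$ gives $\|h\|\le M\|Ah\|^\theta$, where $M$ depends only on $\theta$. For arbitrary $x$, apply this to $P_Cx$ to obtain

$$\|x-x^*\|\le\mathrm d_C(x)+M\big(\|Ax-b\|+2\mathrm d_C(x)\big)^\theta\le f(x)^{\frac1{1+\mu}}+3^\theta Mf(x)^\tau.$$

Since $\frac1{1+\mu}>\tau$ and $f$ is bounded on bounded sets, the error bound holds for every choice of the bases.

*Choice of the bases.* Treat each output as an additional query to $A$ whose answer is withheld. Then $\tilde x_n$ is query number $2n$. Choose each $u_{j,1}$ arbitrarily.

Suppose that $l$ queries have been answered, and that the first $m=2l+1$ vectors of both bases are fixed in each block not yet completed. When the next query arrives, complete both bases arbitrarily in every such block with $d_j<m+2$. In each remaining block, add two orthonormal vectors to each basis, subject to one condition:

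- for a query $Ax$, require $x^{(j)}\in\operatorname{span}\{u_{j,1},\dots,u_{j,m+1}\}$;
- for a query $A^*y$, require $y^{(j)}\in\operatorname{span}\{v_{j,1},\dots,v_{j,m+1}\}$.

By (3.7), the answer involves only vectors that are now fixed. Each block is completed after finitely many queries. We thus obtain one operator $A$ consistent with all the answers.

Given $n$, choose $j$ with $10n\le d_j<20n$. Then $\tilde x_n^{(j)}$ lies in the span of $u_{j,1},\dots,u_{j,4n+1}$, and $4n+1\le d_j/2$. Hence

$$\|\tilde x_n-x^*\|^2\ge\frac{d_j}2\cdot\frac{R_j^2}{d_j}\ge\frac12(20n)^{-2\kappa}.\qquad\square$$

**Remark 3.4.** (a) For $\nu=\mu=0$, the assumptions of Theorem 3.2 on the problem are those of [20, Theorem 3.3], and (3.2) has no logarithmic factor when $\tau<1$. Its order is also the best possible uniformly over the class, for methods whose iterates stay in the span of the observed subgradients. Indeed, [15, Theorem 2 and Lemma 1] gives, for each $N$, a Lipschitz convex function with minimum $0$ and Hölder growth of exponent $\tau$, with constants independent of $N$. On it, these methods have error at least of order $N^{-\tau/(2(1-\tau))}$ after $N$ subgradients. One may take this function as $c$, with $A=0$ and $q=0$.

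For $\tau=1$ both algorithms converge linearly. The iteration count in [20] is then quadratic in the error bound constant, whereas (3.5) is linear in it.

(b) If the growth condition of [7, Theorem 2.3] is read as Definition 3.1, that theorem gives $O(\varepsilon^{-2(1-\vartheta)/(\tau(1+3\nu))})$ steps for $\vartheta<1$, each of which applies $A$ and $A^*$. For $\vartheta<1$, Algorithm 1 needs a strictly smaller order of applications unless $\nu=\mu=1$, in which case the orders agree. Its number of subgradients has the same power of $\varepsilon$. For $\nu>0$ it carries an extra factor of order at most $(\ln\frac1\varepsilon)^{1/2}$, and we do not know whether this factor can be removed.

(c) For minimization and saddle point problems, separate oracle counts are known from sliding methods [9, 10, 11], including recent Hölder smooth and parameter-free versions [14, 17]. Xin and Deng [18] obtained matching bounds on matrix-vector products for a class of structured Hölder smooth minimization problems, using smoothing and exact proximal steps.

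Without an error bound, the derivation of (3.6), with $\mathrm d_S(a_s)\le\varrho$, gives $f(x_n)=O(n^{-(1+\mu)})$. This is the counterpart of their rate, and we do not claim this exponent by itself as new. Here it is reached for two functional constraints from values and subgradients alone. The same algorithm adapts to the unknown exponents $\tau$, $\mu$ and $\nu$.

## 4 Application to compressed sensing

The model used in [20, Section 4] is (1.1) with $A\in\mathbb R^{m\times d}$ and

$$c(x)=\|x\|_1-t,\qquad q(y)=\|y-b\|_2^2-r^2,\tag{4.1}$$

where $t,r\ge0$. When it is consistent, it has the bounded error bound property with exponent $\frac12$ [20, Remark 4.1]. Thus (1.3) gives accuracy $\varepsilon$ after $O(\varepsilon^{-2})$ matrix-vector products. Since $q$ is $1$-smooth, Theorem 3.2 applies with $\nu=0$, $\mu=1$ and $\theta=1$.

**Corollary 4.1.** *For every consistent problem (4.1), the iterates of Algorithm 1 converge linearly to a solution. Accuracy $\varepsilon$ is reached with $O(\ln\frac1\varepsilon)$ matrix-vector products and $O(\varepsilon^{-2})$ inner steps, each inner step costing $O(m+d)$ arithmetic operations.*

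A sharper analysis of (1.2) could not give this conclusion, as the next example shows.

**Example 4.2.** Let $A$ be the identity on $\mathbb R^2$ and let $t=r=1$. Put

$$x^*:=(\tfrac12,\tfrac12),\qquad g:=\tfrac1{\sqrt2}(1,1),\qquad h:=\tfrac1{\sqrt2}(1,-1),\qquad b:=x^*+g.$$

The disc $Q$ touches $C$ only at $x^*$. Run (1.2) from $x_0=x^*+\frac12h$ with any stepsizes $\beta_n\in[0,2]$. This covers both stepsize rules of [20].

Suppose that $x_n=x^*+s_nh$ with $0<s_n\le\frac12$. Both coordinates of $x_n$ are positive, so $C(x_n)=\{x:\langle g,x-x^*\rangle\le0\}$. Moreover,

$$(\mathbb I-P_{Q(x_n)})x_n=\frac{s_n^2}{2(1+s_n^2)}(s_nh-g).$$

Therefore $x_{n+1}=x^*+s_{n+1}h$, where

$$s_{n+1}=s_n-\frac{\beta_ns_n^3}{2(1+s_n^2)}\in\Big[\frac{s_n}{1+s_n^2},\,s_n\Big].$$

It follows that $s_{n+1}^{-2}\le s_n^{-2}+3$. Hence $\|x_n-x^*\|\ge(4+3n)^{-1/2}$ for all $n$.

## 5 Conclusion

Under the bounded Hölderian error bound, and with $q$ $\mu$-smooth, the optimal deterministic error after $n$ applications of $A$ and $A^*$ has order $n^{-\theta/(1-\theta)}$ when $\theta=\tau(1+\mu)<1$. Algorithm 1 attains this order without knowing any constant of the problem, and it converges linearly when $\theta\ge1$. In the nonsmooth setting of [20] with $\tau<1$, it reduces the bound on operator applications to its square root and keeps the order of the number of subgradients.
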